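\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Rigidity of the reachability relation of linear control systems on $\R^n$. The general position case.}
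\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a theorem of Alexandrov--Zeeman type for linear control systems on $\R^n$ whose control range is a polytope in general position, where $n\geq 4$, or $n=3$ and there is one input. If zero is interior to the control range, every bijection that carries the reachability relation of such a system to that of another is affine on each component of the exterior of the control set. No continuity is assumed. Hence, unless the system is controllable, its reachability relation determines it up to affine coordinates and the unit of time. We also classify topologically all the one-input linear systems with bounded control that satisfy the rank condition in dimension $n\geq 3$. Both results fail in the plane.
\end{abstract}

\section{Introduction}

A control system describes how the state of a process responds to inputs, and in practice those inputs are bounded. The most basic information attached to such a system is whether a state $y$ can be reached from a state $x$. This relation forgets the control that was used, the path that was followed and the time that was spent. Controllability and control sets are defined in terms of it, so it is the main object of the qualitative theory. We ask how much of the system it remembers.

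We consider this question for the linear control systems
$$\dot x(t)=Ax(t)+Bu(t),\hspace{.5cm}x(t)\in\R^n,\hspace{.5cm}u(t)\in\Omega,\eqno(\Sigma)$$
where $\Omega$ is a compact convex polytope. If $0\in\inner\Omega$ and the Kalman rank condition holds, there is exactly one control set $\CC$ with a nonempty interior \cite{CK,CSV}. For one input and $n=2$, the control sets were computed by Ayala, Da Silva and Mamani \cite{ADM} for complex eigenvalues, and by Ayala, Da Silva and Rojas \cite{ADR} for real ones. The result of \cite{ADR} is a short list of behaviors, indexed by the signs of the determinant and the trace of $A$ and by the position of zero relative to $\Omega$. Other results also suggest that the qualitative theory should see little of the system. Davydov \cite{Dav} proved that a generic control system on a compact orientable surface is structurally stable. With unbounded controls and feedback transformations, controllable linear systems fall into finitely many topological classes in each dimension \cite{Wil,BP}.

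We show that, with bounded controls, the opposite happens above dimension two. We assume Pontryagin's general position condition, which for one input is the rank condition. We also assume that $n\geq4$, or that $n=3$ and there is one input. Our main result, Theorem \ref{main}, applies when $A$ has an eigenvalue off the imaginary axis or $\Sigma$ has no equilibrium. For $0\in\inner\Omega$ this says exactly that $\Sigma$ is not controllable. The theorem states that if a bijection of $\R^n$ carries the reachability relation of $\Sigma$ to that of another system in the class, then the two systems differ only by an affine change of coordinates and a constant change of time scale. For $0\in\inner\Omega$, the bijection itself is affine on each component of $\R^n\setminus\overline{\CC}$. Nothing of the kind can hold in $\inner\CC$, whose points may be permuted at will.

A homeomorphism of $\R^n$ that preserves trajectories as oriented curves is affine everywhere, even for controllable systems, provided that both systems are in general position and have at most $n-2$ inputs (Corollary \ref{global}). For one input and $n\geq3$ we obtain a complete set of topological invariants: the spectrum of $A$ up to a positive factor and, when $\det A=0$, the interval $\Omega$ up to a nonzero factor (Corollary \ref{oneinput}).

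The model for these statements is the theorem of Alexandrov \cite{Ale} and Zeeman \cite{Zee} that a bijection of Minkowski space of dimension at least three which preserves the causal order is affine. Here the cone of velocities varies from point to point and may have dimension two, and the relation need not be an order. The closest result we know in control theory is due to Baratchart and Pomet \cite{BP}: a time-preserving topological conjugacy between a smooth system and a controllable linear one is smooth in the state variables. We assume neither continuity nor preservation of time, and we recover the matrix $A$ up to similarity and a positive factor.

Several ideas in the proof come from elsewhere. Recovering the topology from order intervals, and smoothness from families of extremal curves, follows Lorentzian geometry \cite{HKM}. The regularity step rests on Dufour's rigidity of $3$-webs \cite{DJ,DK}. For $n\geq4$ we use the classical characteristic line field of a Goursat distribution, and for $n=3$ a pair of involutions in the spirit of Moser and Webster \cite{MW}.

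Section 2 contains the definitions and describes the region where rigidity holds. Section 3 studies homeomorphisms that preserve the orbits of two affine vector fields. Section 4 reduces topological equivalences to that situation. Section 5 removes the continuity assumption, proves the main theorem and discusses its hypotheses.

\section{Linear control systems on $\R^n$ and their equivalences}

Only the polytope $U:=B\Omega$ matters, so we write $\Sigma$ as $\dot x=Ax+v$, where the control $v$ is measurable with values in $U$. We assume $\dim U\geq1$, and say that $\Sigma$ has {\it one input} if $\dim U=1$. Each vertex $a$ of $U$ defines a {\it vertex field} $X_a(x):=Ax+a$. The set of {\it equilibria} is $E:=\{x;\ 0\in Ax+U\}$. A prime always marks the objects of a second system $\Sigma'$, and never a derivative.

The system is in {\it general position} if the direction $b$ of every edge of $U$ is a cyclic vector of $A$, that is, $b,Ab,\ldots,A^{n-1}b$ is a basis. {\it Until the final remark, $n\geq3$ and all systems are in general position.} Then $\rank A\geq n-1$, the matrix $A$ has finitely many invariant hyperplanes, and no edge direction lies in a proper invariant subspace.

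Let $\OC^+_T(x)$ be the set of points reached from $x$ at time $T$, and let $\OC^+(x):=\bigcup_{T\geq0}\OC_T^+(x)$ be the positive orbit. We write
$$x\preceq y\ \mbox{ if }\ y\in\OC^+(x),\hspace{1cm}[x,y]:=\{z;\ x\preceq z\preceq y\}.$$
A control $v$ is {\it extremal for $p\neq0$} if $v(t)$ maximizes $\langle p,\rme^{-tA}\,\cdot\,\rangle$ on $U$ for almost every $t$. The next facts are classical. For (a) and (b) see \cite[Chapter 2]{LM} and \cite[Chapter 15]{AS}. Item (c) is the maximum principle with free time \cite[Chapter 12]{AS}.

\begin{proposition}\label{classical}
\begin{itemize}
\item[(a)] For $T>0$, the set $\OC_T^+(x)=\rme^{TA}x+\OC_T^+(0)$ is compact and convex with a nonempty interior. A control that steers $x$ to its boundary in time $T$ is extremal.
\item[(b)] For $p\neq0$, the maximizer of $\langle p,\rme^{-tA}\,\cdot\,\rangle$ on $U$ is a single vertex, locally constant in $t$, away from the zeros of the functions $\langle p,\rme^{-tA}b\rangle$, with $b$ an edge direction. The number of such zeros in an interval of length one is bounded independently of $p$.
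\item[(c)] Suppose that a trajectory $x(t)$ in an open set $O$ ends on the boundary of the set reachable from $x(0)$ inside $O$. Then its control is extremal for some $p\neq 0$ with $\max_{v\in U}\langle p,\rme^{-tA}(Ax(t)+v)\rangle=0$ for all $t$.
\end{itemize}
\end{proposition}

By (a), (b) and convexity, piecewise constant controls give the same positive orbits.

\begin{definition}
Let $\Sigma$ and $\Sigma'$ be systems on $\R^n$.
\begin{enumerate}
\item An {\rm isomorphism} is a bijection $h$ of $\R^n$ such that $x\preceq y$ if and only if $h(x)\preceq h(y)$.
\item A {\rm topological equivalence} is a homeomorphism $h:G\to G'$ between open sets such that, for every open $O\subset G$, a point $y$ is reachable from $x$ inside $O$ if and only if $h(y)$ is reachable from $h(x)$ inside $h(O)$.
\item An {\rm affine equivalence} is an affine bijection $h(x)=Px+q$ for which there is $c>0$ with $P(Ax+U)=c\,(A'h(x)+U')$ for all $x$.
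\end{enumerate}
\end{definition}

A homeomorphism that matches the trajectories of $\Sigma$ and $\Sigma'$ as oriented curves is a topological equivalence. An affine equivalence has both properties 1 and 2, and satisfies $PAP^{-1}=cA'$.

A set $N$ is a {\it no-return set} if $[x,y]\subset N$ for all $x,y\in N$. We call a point {\it wandering} if it has arbitrarily small no-return neighborhoods, and we denote by $W$ the interior of the set of wandering points. For any set $N$, the union of the $[x,y]$ with $x,y\in N$ is a no-return set. Hence $x_0$ is wandering whenever the duration of a trajectory must tend to zero as both of its endpoints tend to $x_0$.

We call $\Sigma$ {\it neutral} if $E\neq\emptyset$ and all eigenvalues of $A$ lie on the imaginary axis. An open set is {\it ample} if it meets every affine hyperplane whose direction space is not $A$-invariant. Let $\R^n=L^+\oplus L^0\oplus L^-$ be the splitting into unstable, central and stable subspaces, and write $x=x^++x^0+x^-$.

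\begin{proposition}\label{wandering}
If $\im A$ meets the relative interior of $U$, in particular if $0\in\inner\Omega$ or $\det A\neq0$, then $W=\R^n\setminus\overline{\CC}$, where $\CC$ is the unique control set with a nonempty interior. If $E=\emptyset$, then $W=\R^n$. In every case $W\cap E$ is contained in a line. If $\Sigma$ is not neutral, then $W$ is nonempty and each of its components is ample.
\end{proposition}

\begin{proof}
Fix a norm on $L^-$ and $\delta>0$ with $|\rme^{tA}x|\leq\rme^{-\delta t}|x|$ for $t\geq0$. There are three cases.

(i) {\it $\im A$ meets the relative interior of $U$.} After a translation, $0$ lies in that relative interior. By \cite[Theorem 2.16]{CSV}, any two points of $\inner\CC$ can be reached from each other, and $\overline{\CC}=K^+\oplus L^0\oplus K^-$ with $K^\pm\subset L^\pm$ compact and convex. Here $K^-$ is the closure of the projection of the positive orbit of $0$, and $K^+$ is the closure of the projection of its negative orbit. A no-return neighborhood of a point of $\overline\CC$ contains $\inner\CC$, so no such point is wandering.

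The set $K^-$ is positively invariant for the system induced on $L^-$. As in \cite{ADR}, it follows that
$$\operatorname{dist}(x^-(t),K^-)\leq\rme^{-\delta t}\operatorname{dist}(x^-(0),K^-)$$
along every trajectory. Thus a point with $x^-\notin K^-$ is wandering and is not an equilibrium. Reversing time gives the same for $x^+\notin K^+$.

(ii) {\it $E=\emptyset$.} Then $\im A=\ker\ell$ for a linear form $\ell$ that is positive on $U$. It increases along trajectories at a rate bounded away from zero, so $W=\R^n$.

(iii) {\it The remaining case.} Now $\im A=\ker\ell$ supports $U$ along a face without edges, that is, at a vertex. So $E$ is a line. After a translation the vertex is $0$, and we may scale $\ell$ so that $\ell(v)\geq|v|$ on $U$. Then $\int_0^T|v|\,dt\leq\ell(x(T)-x(0))$, and
$$|x^-(T)|\leq\rme^{-\delta T}|x^-(0)|+\mathrm{const}\cdot\ell(x(T)-x(0)).$$
Hence points with $x^-\neq0$ are wandering, and so are points with $x^+\neq0$. Thus $W\supset\R^n\setminus L^0$.

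It remains to prove the last assertion in cases (i) and (iii), where $L^0\neq\R^n$ if $\Sigma$ is not neutral. Each component of $W$ contains a component of $\R^n\setminus(K+L^0)$, for a compact convex set $K$. If $L^0$ has codimension at least two, this complement is connected and meets every hyperplane. Otherwise it consists of two half-spaces whose boundaries are parallel to the invariant hyperplane $L^0$.
\end{proof}

\section{Pairs of affine vector fields}

By a {\it pair} we mean two vector fields $X(x)=Ax+a$ and $Y=X+b$. We put
$$b_k:=A^kb,\hspace{1cm}\beta(s):=\rme^{-sA}b,\hspace{1cm}w(t):=\int_0^t\beta(s)\,ds.$$
The flows $\varphi^X_t$ and $\varphi^Y_t$ both have differential $\rme^{tA}$, and
\begin{equation}\label{basic}
\varphi^X_{-t}(\varphi^Y_t(x))=x+w(t),\hspace{.8cm}[b_k,X]=b_{k+1},\hspace{.8cm}[b_j,b_k]=0.
\end{equation}
The values of $\beta$ on any interval span the subspace $V:=\spn\{b_k;\ k\geq0\}$. The pair is {\it regular} at $y$ if $X(y),Y(y)$ are independent and $\R X(y)+V=\R^n$.

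A homeomorphism $h$ between open sets {\it carries $(X,Y)$ to $(X',Y')$} if it maps oriented orbit segments of $X$ onto those of $X'$, and those of $Y$ onto those of $Y'$. Near a point where $X\neq0$, let $\pi_X$ be the projection onto the local space of $X$-orbits, which is an analytic manifold of dimension $n-1$. We denote by $h_X$ and $h_Y$ the homeomorphisms that $h$ induces between local orbit spaces.

\subsection{Analyticity}

The first lemma is the analytic form of Dufour's theorem on $3$-webs (see \cite{DJ} and \cite[Theorem 4.2]{DK}). We include its short proof.

\begin{lemma}\label{web}
Let $\Phi,\Psi$ be analytic functions of two variables with nonvanishing partial derivatives. If local homeomorphisms $\alpha_0,\alpha_1,\alpha_2$ of $\R$ satisfy $\alpha_0(\Phi(s,t))=\Psi(\alpha_1(s),\alpha_2(t))$ on a rectangle, then $\alpha_1$ and $\alpha_2$ are analytic diffeomorphisms.
\end{lemma}

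\begin{proof}
Being monotone, $\alpha_1$ has a finite derivative $d$ at some point $s_1$. Varying $s$, we see that $\alpha_0$ is differentiable at $\Phi(s_1,t)$ for every $t$, with derivative $d\,\partial_1\Psi/\partial_1\Phi$. Varying $t$, we then see that $\alpha_2$ is differentiable everywhere, and
$$\frac{d\alpha_2}{dt}=d\cdot\frac{\partial_1\Psi}{\partial_2\Psi}\big(\alpha_1(s_1),\alpha_2(t)\big)\cdot\frac{\partial_2\Phi}{\partial_1\Phi}(s_1,t).$$
This is an analytic differential equation, and $d\neq0$ because $\alpha_2$ is not constant. The argument for $\alpha_1$ is symmetric.
\end{proof}

\begin{lemma}\label{analytic}
Let $h$ carry $(X,Y)$ to $(X',Y')$. Assume that $(X,Y)$ is regular at $y$ and that $X',Y'$ are independent at $h(y)$. Then $h_X$, $h_Y$ and $h$ are analytic diffeomorphisms near $\pi_X(y)$, $\pi_Y(y)$ and $y$, respectively.
\end{lemma}

\begin{proof}
Let $Z_j=X$ for odd $j$ and $Z_j=Y$ for even $j$. For $t\in\R^n$ near $0$, consider the {\it zigzag} $y_0=y$, $y_j=\varphi^{Z_j}_{t_j}(y_{j-1})$, $1\leq j\leq n$. Put $s_j=t_1+\cdots+t_j$ and $e_j=\rme^{-s_jA}Z_j(y_j)$. Then
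$$e_1=X(y),\hspace{1cm}e_{j+1}=e_j\pm\beta(s_j).$$
Call the zigzag {\it nondegenerate} if $e_1,\ldots,e_n$ is a basis. By regularity and analyticity, this holds for an open dense set of $t$. The map $h$ sends zigzags from $y$ to zigzags from $h(y)$, and the resulting map $t\mapsto t'$ is a homeomorphism between neighborhoods of $0$.

Since $\partial y_n/\partial t_j=\rme^{s_nA}e_j$, the endpoints $y_n$ cover an open set. By (\ref{basic}), their images lie in $\bigcup_t\varphi_t^{X'}(h(y))+V'$. This set has measure zero if $\dim V'\leq n-2$, and it equals $h(y)+V'$ if $X'(h(y))\in V'$. Hence $(X',Y')$ is regular at $h(y)$.

Fix a nondegenerate zigzag. The map
$$r\longmapsto\varphi^{Z_1}_{-r_1}\circ\cdots\circ\varphi^{Z_n}_{-r_n}(y_n)$$
sends $t$ to $y$, with partial derivatives $-e_j$. It therefore defines analytic coordinates near $y$. The last coordinate $f:=r_n$ is a first integral of $X$, and $df(y)$ is a nonzero multiple of
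$$\omega(t):=\det\big(X(y),\beta(s_1),\ldots,\beta(s_{n-2}),\,\cdot\,\big).$$
If the image zigzag is also nondegenerate, it defines a function $f'$ in the same way. Then $f'\circ h=\alpha\circ f$, where the local homeomorphism $\alpha$ describes $h$ on the $Z_n$-orbit of $y_n$.

The covectors $\omega(t)$ span the annihilator of $X(y)$, because for every $\xi\notin\R X(y)$ the vectors $X(y),\xi$ can be completed to a basis by values of $\beta$. By analyticity, there is an open dense set of $n$-tuples of zigzags that are all nondegenerate and for which any $n-1$ of the $n$ covectors are independent. The same holds at $h(y)$. We can thus choose a tuple which has this property and whose image has it too.

We obtain functions $f_1,\ldots,f_n$ on the space of $X$-orbits, any $n-1$ of which are coordinates, and likewise $f_1',\ldots,f_n'$, with $f_i'\circ h_X=\alpha_i\circ f_i$. Write $f_n=\Phi(f_1,\ldots,f_{n-1})$ and $f'_n=\Psi(f'_1,\ldots,f'_{n-1})$. All partial derivatives of $\Phi$ and $\Psi$ are nonzero, and
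$$\alpha_n\big(\Phi(z_1,\ldots,z_{n-1})\big)=\Psi\big(\alpha_1(z_1),\ldots,\alpha_{n-1}(z_{n-1})\big).$$
Since $n-1\geq2$, we may freeze all variables but two and apply Lemma \ref{web}. Hence $\alpha_1,\ldots,\alpha_{n-1}$, and so $h_X$, are analytic diffeomorphisms. The same holds for $h_Y$.

Finally, $\iota:=(\pi_X,\pi_Y)$ is an analytic embedding near $y$, because $X$ and $Y$ are independent. The identity $\iota'\circ h=(h_X\times h_Y)\circ\iota$ shows that $h$ and $h^{-1}$ are analytic.
\end{proof}

\subsection{Recovering the time}

For the rest of this section, $b$ and $b'$ are cyclic vectors, and $h$ is an analytic diffeomorphism of a connected open set $O$ such that
$$h^*X'=fX,\hspace{1cm}h^*Y'=gY,$$
with $f,g$ positive analytic functions. By (\ref{basic}), the fields $\tilde b_k:=h^*b_k'$ commute with each other, and
$$\tilde b_0=gb_0+(g-f)X,\hspace{1cm}\tilde b_{k+1}=[\tilde b_k,fX].$$
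For $1\leq k\leq n-1$ we have $b_k\in\im A$, so $X,b_0,\ldots,b_{k-1}$ are independent on an open dense set.

\begin{lemma}\label{constant}
If $f=g$, then $f$ is constant and $h$ is affine. Its linear part $P$ satisfies $PAP^{-1}=cA'$ with $c=1/f$.
\end{lemma}

\begin{proof}
We have $\tilde b_0=fb_0$ and $\tilde b_1=f^2b_1+f(b_0f)X-f(Xf)b_0$. In the frame $X,b_0,b_1$, the $b_1$-component of $[\tilde b_0,\tilde b_1]$ is $3f^2\,b_0f$. So $b_0f=0$. Then $b_0(Xf)=b_1f$, and the $b_0$-component equals $-2f^2\,b_1f$. So $b_1f=0$.

Let $2\leq k\leq n-1$ and assume that $b_jf=0$ for $j<k$. Put $f_l:=X^lf$. The identity $b_jf_l=b_{j+1}f_{l-1}+X(b_jf_{l-1})$ gives
\begin{equation}\label{vanish}
b_jf_l=0\ \mbox{ if }j+l<k,\hspace{1cm}b_jf_l=b_kf\ \mbox{ if }j+l=k.
\end{equation}
For $j\leq k$ we get by induction $\tilde b_j=\sum_{i=0}^j\gamma_{j,i}b_i$, where $\gamma_{0,0}=f$ and $\gamma_{j+1,i}=f(\gamma_{j,i-1}-X\gamma_{j,i})$. Thus $\gamma_{j,j}=f^{j+1}$, and
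$$\gamma_{j,0}=(-1)^jf^jf_j+\cdots,\hspace{.8cm}\gamma_{j,1}=(-1)^{j-1}(j+1)f^jf_{j-1}+\cdots\quad(j\geq2).$$
The dots stand for polynomials in the $f_l$ of lower index than the one displayed. By (\ref{vanish}), the $b_1$-component of $[\tilde b_1,\tilde b_k]$ in the constant frame $b_0,\ldots,b_{n-1}$ is
$$\tilde b_1\gamma_{k,1}-\tilde b_k(f^2)=\left((-1)^{k-1}(k+1)-2\right)f^{k+2}\,b_kf.$$
The numerical factor is nonzero for $k\geq2$, so $b_kf=0$.

Therefore $f$ is constant and $h^*b'_k=f^{k+1}b_k$ for all $k$. Hence $Dh=P$ is constant. Differentiating $fPX=X'\circ h$ gives the last assertion.
\end{proof}

\subsubsection{The case $n\geq4$}

\begin{lemma}\label{four}
If $n\geq4$, then $f=g$.
\end{lemma}

\begin{proof}
Work where $X,b_0,b_1,b_2$ are independent. The distribution
$$\Delta:=\spn\{X,Y,[X,Y]\}=\spn\{X,b_0,b_1\}$$
does not change when $X$ and $Y$ are rescaled. It is thus also spanned by $fX,\tilde b_0,\tilde b_1$, and so $[\tilde b_0,\Delta]\subset\Delta$. But $[b_1,\tilde b_0]\equiv(g-f)b_2$ modulo $\Delta$.
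\end{proof}

\subsubsection{The case $n=3$}

Here the plane field $D:=\spn\{X,b\}$ is a contact structure at most points, and it does not single out the direction $b$. We work instead near the plane
$$\Pi:=\{x;\ \det(X(x),b,b_1)=0\},$$
on which the contact condition fails.

\begin{lemma}\label{three}
If $n=3$ and $O$ meets $\Pi$, then $f=g$.
\end{lemma}

\begin{proof}
The set $\{x;\ X(x)\in\R b\}$ is a line $z(\lambda)=z_0+\lambda\zeta$. Write $X(z(\lambda))=\mu(\lambda)b$. The vectors $\zeta,b,b_1$ are independent, because $A\zeta\in\R b$, while $A$ maps $\spn\{b,b_1\}$ isomorphically onto $\spn\{b_1,b_2\}$. It follows that $\Pi=\{z(\lambda)+rb;\ \lambda,r\in\R\}$. Fix $x_0\in O\cap\Pi$ with $r\neq0$. At $x_0$ the fields $X,Y$ are independent and $X,Y,[X,Y]$ are dependent, so $h(x_0)$ is a point of the same kind for $(X',Y')$.

{\it Step 1: an invariant vector field.} We have
$$t^{-1}\det(X(x),b,\beta(t))=-\det(X(x),b,b_1)+\tfrac t2\det(X(x),b,b_2)+O(t^2),$$
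and $\det(X(x_0),b,b_2)\neq0$. So for $x$ near $x_0$ this function has a unique small zero $t=\tau(x)$. The function $\tau$ is analytic and vanishes exactly on $\Pi$. Replacing $X$ by $Y$ gives the same $\tau$.

Now $\rme^{-tA}D(\varphi^X_t(x))=\spn\{X(x),\beta(t)\}$. Hence, for small $t\neq0$, the planes $D(x)$ and $D(\varphi^X_t(x))$ have the same image under $d\pi_X$ if and only if $t=\tau(x)$. This condition is symmetric in the two points, and it is preserved by $h$. Therefore the map $\sigma_X(x):=\varphi^X_{\tau(x)}(x)$ satisfies $\tau\circ\sigma_X=-\tau$ and $h\circ\sigma_X=\sigma_{X'}\circ h$. The same holds for $\sigma_Y$. By (\ref{basic}), the composition $\sigma_X\circ\sigma_Y$ is $x\mapsto x+w(\tau(x))$, and it preserves $\tau$. Iterating it gives, as germs at $x_0$,
$$h\big(x+k\,w(\tau(x))\big)=h(x)+k\,w'(\tau'(h(x))),\hspace{.5cm}k=1,2,\ldots$$
Since $w(\tau(x_0))=0$, every Taylor coefficient at $x_0$ of either side is a polynomial in $k$. Comparing the terms linear in $k$, we find that $h$ maps the vector field $w\circ\tau$ to $w'\circ\tau'$.

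{\it Step 2: coordinates.} The map $(\lambda,\tau,r)\mapsto z(\lambda)+r\,w(\tau)/\tau$ has partial derivatives $\zeta$, $-rb_1/2$, $b$ at $\tau=0$, so it gives coordinates near $x_0$. Off $\Pi$ we put $s=r/\tau$, so that $x=z(\lambda)+s\,w(\tau)$. Since $Aw(\tau)=b-\beta(\tau)$,
$$X=(\mu+s)b-s\beta(\tau).$$
This shows that the coordinate $\tau$ is the function of Step 1. Moreover $\partial_\lambda=\zeta$, $\partial_\tau=s\beta(\tau)$ and $\partial_s=w(\tau)$.

Write $b=B_0\zeta+B_1w(\tau)+B_2\beta(\tau)$, with $B_i$ functions of $\tau$. The expansions
$$\det(\zeta,w,\beta)\sim-\det(\zeta,w,b)\sim-\tfrac{\tau^2}{2}\det(\zeta,b,b_1),\hspace{.5cm}\det(b,w,\beta)\sim-\tfrac{\tau^4}{12}\det(b,b_1,b_2)$$
show that this is possible for small $\tau\neq0$, with $B_0\neq0$ and $B_2<0$. Then $X\lambda=(\mu+s)B_0$ and $Y\lambda=(\mu+1+s)B_0$. The projections of $X$ and $Y$ to the $(\lambda,\tau)$-plane have slopes $d\tau/d\lambda$ equal to
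$$m_X(s)=\frac1{B_0}\left(\frac{B_2}{s}-\frac1{s+\mu}\right),\hspace{.7cm}m_Y(s)=\frac1{B_0}\left(\frac{B_2}{s}-\frac1{s+\mu+1}\right).$$

{\it Step 3: comparison.} By Step 1, on a small open set off $\Pi$ we have
$$h(\lambda,\tau,s)=\big(\Theta(\lambda,\tau),\ s+e(\lambda,\tau)\big).$$
Fix $(\lambda,\tau)$, and let $M$ be the M\"obius transformation by which $D\Theta$ acts on slopes. Then $M(m_X(s))=m_{X'}(s+e)$ and $M(m_Y(s))=m_{Y'}(s+e)$ for $s$ in an interval, hence on the whole projective line.

The maps $m_X$ and $m_Y$ agree exactly at $s=0$, where both equal $\infty$, and at $s=\infty$. The same is true of $m_{X'}$ and $m_{Y'}$. So $e=0$ and $M(\infty)=\infty$, and the latter means that $\partial\lambda'/\partial\tau=0$. Comparing the poles of $m_X$ and $m_{X'}$ gives $\{0,-\mu\}=\{0,-\mu'\}$, so $\mu'=\mu$. Applying $fX=h^*X'$ and $gY=h^*Y'$ to the function $\lambda'$, we obtain
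$$f\,\frac{\partial\lambda'}{\partial\lambda}\,B_0=B_0'=g\,\frac{\partial\lambda'}{\partial\lambda}\,B_0.$$
Thus $f=g$ on an open set, and on $O$ by analyticity.
\end{proof}

\section{The topological equivalences of $\Sigma$}

For $x\notin E$, the velocities generate a pointed polyhedral cone $C(x):=\R_{\geq0}(Ax+U)$, which depends continuously on $x$. A vertex $a$ is {\it visible} at $x$ if $X_a(x)$ spans an extreme ray of $C(x)$. Define
$$H:=\bigcup_F\{x;\ 0\in\aff(Ax+F)\},$$
where $F$ runs over the faces of $U$ of dimension at most $n-1$, including $U$ itself if $\dim U<n$. By general position, $H$ is a finite union of proper affine subspaces.

Let $x\notin E\cup H$. Suppose that $p\neq0$ satisfies $\max\langle p,Ax+U\rangle=0$, with the maximum attained on the face $F$. Then the face of $C(x)$ exposed by $p$ is a cone with base $Ax+F$. Consequently the visible vertices correspond bijectively to the extreme rays, and each two-dimensional face of $C(x)$ is spanned by the fields of the two ends of an edge. There is at least one such face.

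The set of visible vertices is locally constant off $E\cup H$. Indeed, $a$ is visible if and only if $a\in F$ for some unit vector $p$ as above, which is a closed condition. It is also visible if and only if $F=\{a\}$ for some $p$, which is an open condition since $X_a(x)\neq0$.

Throughout this section $h:G\to G'$ is a topological equivalence, and
$$G_1:=G\setminus\big(E\cup h^{-1}(E')\big),\hspace{1cm}G_0:=G_1\setminus\big(H\cup h^{-1}(H')\big).$$

\subsection{The images of the vertex trajectories}

\begin{lemma}\label{arcs}
Let $a$ be visible at $x_0\in G_0$. In a small flow box $Q$ of $X_a$ around $x_0$, the image under $h$ of each orbit of $X_a$ is a concatenation of a bounded number of forward arcs of visible vertex fields of $\Sigma'$.
\end{lemma}

\begin{proof}
Since $X_a(x_0)$ spans an exposed ray, $X_a$ has a first integral $\psi$ on $Q$ whose derivative along every other vertex field is positive. So $\psi$ is nondecreasing along trajectories in $Q$, and it is constant only along the orbits of $X_a$. Since $h(x_0)\notin E'$, we may shrink $Q$ so that some linear function increases at a rate at least one along trajectories in $h(Q)$ and varies by less than one on $h(Q)$. These trajectories are then injective and have duration less than one.

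Let $I\subset Q$ be an orbit segment of $X_a$ from $x$ to $y$. There is a trajectory from $h(x)$ to $h(y)$ in $h(Q)$. The preimage of any of its points lies on a trajectory from $x$ to $y$ in $Q$, hence on $I$. So this trajectory runs exactly through the arc $h(I)$. The set reachable from $h(x)$ in $h(Q)$ is contained in $h(\{\psi\geq\psi(x)\})$, so $h(y)$ lies on its boundary. By Proposition \ref{classical}(b) and (c), the control takes vertex values and has a bounded number of switches. The vertices used are visible, because the maximum in (c) is zero.
\end{proof}

We call $x\in G_0$ an {\it $a$-corner} if $a$ is visible at $x$ and the image of the $X_a$-orbit through $x$ switches vertex at $h(x)$. A uniform limit of short arcs of one vertex field is an arc of that field. This has two consequences. First, on a connected open subset of $G_0$ without $a$-corners, all orbits of $X_a$ are mapped to orbits of one and the same field $X'_{a'}$. Second, if an orbit has a corner, then every nearby orbit has a corner nearby.

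\begin{lemma}\label{graph}
If an open set $O\subset G_0$ contains an $a$-corner, it contains a flow box of $X_a$ in which the $a$-corners form the graph $S$ of a continuous function over the orbit space. If $O$ contains any corner, then $a$ and the box $Q$ can be chosen so that $Q\setminus S$ contains no corner of any vertex.
\end{lemma}

\begin{proof}
In a small flow box around an $a$-corner, choose an orbit with the largest number of $a$-corners, and enclose these in disjoint time intervals. Every nearby orbit has at least one corner in each interval, hence exactly one. This corner depends continuously on the orbit, by the second consequence above. This proves the first assertion.

If $Q\setminus S$ contains a corner of another vertex, we repeat the construction inside $Q\setminus S$. Each repetition eliminates one vertex, so the process stops.
\end{proof}

In particular, every nonempty open subset of $G_0$ contains a nonempty open set without corners.

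\begin{lemma}\label{nocorner}
On a connected open set $O\subset G_0$ without corners, $h$ is an analytic diffeomorphism with $Dh\,C(x)=C'(h(x))$. It carries the pair of fields of an edge of $U$ to the pair of fields of an edge of $U'$. If $n\geq4$, then $h$ is affine on $O$, with $PAP^{-1}=cA'$ for some $c>0$.
\end{lemma}

\begin{proof}
The map $a\mapsto a'$ between visible vertices is injective, because $h$ is. Applying this to $h^{-1}$, on an open subset of $h(O)$ where it has no corners, shows that the map is bijective. Let $X,Y$ be vertex fields spanning a two-dimensional face of $C(x)$. They come from an edge, so they form a regular pair. By Lemma \ref{analytic}, $h$ is an analytic diffeomorphism. Its differential matches the extreme rays, hence the cones. So $X',Y'$ span a two-dimensional face and also come from an edge. The last assertion follows from Lemmas \ref{four} and \ref{constant}.
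\end{proof}

\subsection{Removing the corners}

\begin{lemma}\label{jump}
Let $J$ be a linear map with $\rank(J-\mathrm{Id})\leq1$ and $\det J>0$. If $J$ maps a pointed polyhedral cone onto itself, then it fixes each extreme ray.
\end{lemma}

\begin{proof}
All eigenvalues of $J$ are positive. If $\xi$ spans an extreme ray, then $J^k\xi=\nu^k\xi$ for some $k\geq1$ and $\nu>0$. We have $J^k-\nu^k=R(J)(J-\nu)$ for a polynomial $R$ with positive coefficients. So $R(J)$ is invertible, and $J\xi=\nu\xi$.
\end{proof}

\subsubsection{The case $n\geq4$}

\begin{lemma}\label{glue4}
If $n\geq4$, then $h$ is locally affine on $G_1$, with $Dh\,C(x)=C'(h(x))$.
\end{lemma}

\begin{proof}
We first prove a gluing statement. Let a topological hypersurface $S$ divide a connected open set $O\subset G_1$ into two sides $O^\pm$. Suppose that $h$ agrees on $O^\pm$ with affine maps $h^\pm$ whose linear parts $P^\pm$ match the cones. We claim that $h^+=h^-$.

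Assume not. The two maps agree on $S$, so $S$ is an open piece of a hyperplane, with direction space $\ker\ell$, say. Moreover $J:=(P^+)^{-1}P^-=\mathrm{Id}+\xi\otimes\ell$ with $\xi\neq0$. Since $h$ is a homeomorphism and $O$ is connected, $\det J>0$. By continuity, $JC(x)=C(x)$ for $x\in S$. By Lemma \ref{jump}, each extreme ray of $C(x)$ lies in $\ker\ell$ or in $\R\xi$. The sets $\{x;\ X_a(x)\in\R\xi\}$ have dimension at most $2<n-1$. Hence $\ell(Ax+U)=0$ on an open part of $S$. Then $\ker\ell$ is $A$-invariant and contains the edge directions, contrary to general position. This proves the claim.

Suppose that $G_0$ contains a corner, and take $Q$ and $S$ as in Lemma \ref{graph}. By Lemma \ref{nocorner} and the claim, $h$ is affine on $Q$, so it has no corner there. Thus $G_0$ has no corners, and the lemma holds on $G_0$.

Finally, $G_1\setminus G_0$ is covered by finitely many sets $S_1,\ldots,S_r$, each of which is a hyperplane or the preimage of one under $h$. If the lemma holds off $S_1\cup\cdots\cup S_j$, then the claim, applied to small balls or to their preimages, shows that it holds off $S_1\cup\cdots\cup S_{j-1}$. We conclude by descending induction.
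\end{proof}

\subsubsection{The case $n=3$}

\begin{lemma}\label{glue3}
If $n=3$ and both systems have one input, then $G_0$ contains no corner.
\end{lemma}

\begin{proof}
There are two vertex fields $X,Y$, and both are visible on $G_0$. The forward half-orbits of $X$ and $Y$ from a point have different images, and so do the backward ones. Hence $X$ and $Y$ have the same corners.

Suppose that there is a corner. Take a small box $Q$ for $X$ and a graph $S$ as in Lemma \ref{graph}. Then $h$ carries $(X,Y)$ to $(X',Y')$ on one side $Q^+$, and to $(Y',X')$ on the other side $Q^-$. By the same lemma, $Q$ contains a flow box of $Y$ in which $S$ is again a graph. One of its sides lies in $Q^+$ and the other in $Q^-$. Let $x_0\in S$ be a point of this second box.

Every orbit of $X$ or $Y$ near $x_0$ meets each side of the corresponding box in an interval. So $h|_{Q^+}$ induces maps $h_X$ and $h_Y$ on full neighborhoods of $\pi_X(x_0)$ and $\pi_Y(x_0)$. They are analytic diffeomorphisms, by Lemma \ref{analytic} applied at points of $Q^+$ on the two orbits through $x_0$. With $\iota$ as in the proof of that lemma, the analytic map $(h_X\times h_Y)\circ\iota$ agrees with $\iota'\circ h$ on $Q^+$ near $x_0$. By the identity theorem, it takes a whole neighborhood of $x_0$ into the image of $\iota'$. Thus $h|_{Q^+}$ extends to an analytic diffeomorphism $h^+$ near $x_0$. In the same way, $h|_{Q^-}$ extends to $h^-$.

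Put $J=Dh^+(x_0)^{-1}Dh^-(x_0)$. Since $h^+=h^-$ on the surface $S$, we have $\rank(J-\mathrm{Id})\leq1$. Since both maps have the orientation of $h$, we have $\det J>0$. But $J$ exchanges the two extreme rays of $C(x_0)$, which contradicts Lemma \ref{jump}.
\end{proof}

\subsection{Affine rigidity}

\begin{theorem}\label{local}
Let $\Sigma,\Sigma'$ be in general position and let $h:G\to G'$ be a topological equivalence, with $G$ connected. Assume that $G\cap E$ and $G'\cap E'$ lie in affine subspaces of dimension $n-2$.
\begin{itemize}
\item[(a)] If $n\geq4$, then $h$ is affine, and its linear part satisfies $PAP^{-1}=cA'$ for some $c>0$.
\item[(b)] Let $G$ be ample. If $n\geq4$, or if $n=3$ and both systems have one input, then $h$ is the restriction of an affine equivalence.
\end{itemize}
\end{theorem}

\begin{proof}
Removing a closed subset of a subspace of codimension two does not disconnect a connected open set. Applying this in $G$ and then in the image, we see that $G_1$ is connected and dense in $G$. Item (a) now follows from Lemmas \ref{glue4} and \ref{nocorner}.

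Let $n=3$, with one input and $G$ ample. Then $H$ and $H'$ are lines, so $G_0$ is connected and dense. By Lemma \ref{glue3}, Lemma \ref{nocorner} applies to $O=G_0$. The direction space of the plane $\Pi$ contains $b$, so it is not invariant. Hence $\Pi$ meets $G$, and therefore $G_0$. By Lemmas \ref{three} and \ref{constant}, the conclusion of (a) holds in this case too.

To finish (b), let $a$ be any vertex of $U$. The vectors $p$ whose maximum on $U$ is attained only at $a$ form a nonempty open set. As $\rank A\geq2$, we can choose such a $p$ for which $\{x;\ \langle p,X_a(x)\rangle=0\}$ is a hyperplane with a non-invariant direction space. This hyperplane meets $G$ at a point where $X_a\neq0$. Perturbing $p$ shows that $a$ is visible at all nearby points of $G_0$.

So on some open set $PX_a$ is parallel to $X'_{a'}\circ h$, for a vertex $a'$ of $U'$. The difference $d=PX_a-c\,X'_{a'}\circ h$ is constant, because $PA=cA'P$. If $d\neq0$, then $X'_{a'}$ takes values in $\R d$ on an open set, which is impossible since $\rank A'\geq2$. Hence $d=0$. As $a$ was arbitrary,
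$$P(Ax+U)\subset c\,(A'h(x)+U').$$
The set $G'$ is also ample, because $PAP^{-1}=cA'$. The same argument for $h^{-1}$ gives the reverse inclusion.
\end{proof}

By general position, $\{x;\ 0\in\aff(Ax+U)\}$ has the same dimension as $U$, and it contains $E$. Taking $G=\R^n$ gives the following.

\begin{corollary}\label{global}
Let $\Sigma,\Sigma'$ be in general position, with $\dim U\leq n-2$ and $\dim U'\leq n-2$. Every topological equivalence $\R^n\to\R^n$ between them is an affine equivalence.
\end{corollary}

\section{The isomorphisms of $\Sigma$}

We now read the topology off the relation $\preceq$. Write $x\ll y$ if $y\in\inner\OC_T^+(x)$ for some $T>0$. This relation is open in $\R^n\times\R^n$. If $x\ll y$, there is $z$ with $x\ll z\ll y$. Indeed, $\OC^+_{2T}(x)=\rme^{TA}\OC_T^+(x)+\OC_T^+(0)$, and the interior of a sum of convex bodies is the sum of their interiors. In particular, $[x,y]$ then has a nonempty interior.

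A {\it chain} is a set in which any two points are comparable under $\preceq$, such as a trajectory. A set is {\it thick} if it cannot be covered by countably many chains. Isomorphisms preserve thickness.

\begin{lemma}\label{thick}
Every nonempty open subset of $W$ is thick.
\end{lemma}

\begin{proof}
By Proposition \ref{wandering}, the set contains a point outside $E$. Take a no-return neighborhood $N$ of this point, so small that a linear function $\theta$ increases at a rate at least one along trajectories in $N$. For $y\preceq z$ in $N$ we get $|z-y|\leq\mathrm{const}\cdot(\theta(z)-\theta(y))$. So a chain in $N$ is a Lipschitz image of a subset of $\R$, and it has measure zero.
\end{proof}

The next lemma holds everywhere in $\R^n$. This matters, since we do not yet know where an isomorphism sends $W$.

\begin{lemma}\label{interior}
If the $n$ sets $[z_0,z_1],\ldots,[z_{n-1},z_n]$ are thick, then $z_0\ll z_n$.
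\end{lemma}

\begin{proof}
Suppose not. By Proposition \ref{classical}(a), every control that steers $z_0$ to $z_n$ is extremal, and hence so is every control that steers $z_0$ to some $z_k$. For $k=0,\ldots,n$ we construct a control $v_k$ that steers $z_0$ to $z_k$ in a time $T_k$, together with a subspace $P_k$ of dimension at most $n-k$ which contains every $p$ for which $v_k$ is extremal. For $k=n$ this is a contradiction.

Start with $T_0=0$ and $P_0=\R^n$. Given $v_k$ and $P_k$ with $k<n$, note that $P_k\neq\{0\}$. Let $\Gamma$ be the set of times $t$ such that $\rme^{-tA}b$ is orthogonal to $P_k$ for some edge direction $b$. By Proposition \ref{classical}(b), $\Gamma$ is countable. So there are only countably many vertex-valued controls on $[T_k,\infty)$ with finitely many switches, all of them in $\Gamma$. The trajectories that they produce from $z_k$ miss some point of the thick set $[z_k,z_{k+1}]$.

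Extend $v_k$ to a control $v_{k+1}$ whose trajectory passes through that point and ends at $z_{k+1}$. Being extremal, $v_{k+1}$ is vertex-valued with finitely many switches. By the choice of the point, it switches at some time $t\notin\Gamma$. Let $b$ be an edge direction of the smallest face of $U$ containing the two vertices of this switch. If $v_{k+1}$ is extremal for $p$, then $p\in P_k$ and $\langle p,\rme^{-tA}b\rangle=0$. Since $t\notin\Gamma$, these conditions define a proper subspace $P_{k+1}$ of $P_k$.
\end{proof}

\begin{proposition}\label{continuity}
An isomorphism $h$ from $\Sigma$ to $\Sigma'$ restricts to a topological equivalence of $W$ onto $W'$.
\end{proposition}

\begin{proof}
Let $z\in W$, and let $N\subset W$ be a no-return neighborhood of $z$. Using a short time $T$, we find $x,y\in N$ with $x\ll z\ll y$. Choose points $x=z_0\ll z_1\ll\cdots\ll z_n=z$. The sets $[z_k,z_{k+1}]\subset N$ are thick by Lemma \ref{thick}, hence so are their images. Lemma \ref{interior} gives $h(x)\ll h(z)$. In the same way, $h(z)\ll h(y)$. So the set $h(N)\supset[h(x),h(y)]$ is a neighborhood of $h(z)$.

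Thus $h|_W$ is an open map. In other words, $h(W)$ is open and $h^{-1}$ is continuous on it. By invariance of domain, $h|_W$ is a homeomorphism. Since $h$ preserves no-return sets, $h(W)\subset W'$, and equality follows by symmetry.

Finally, a trajectory in an open set $O\subset W$ can be cut into finitely many pieces, each lying in a no-return subset of $O$. If $x,y$ are the ends of such a piece, then every trajectory from $h(x)$ to $h(y)$ lies in $h([x,y])\subset h(O)$. The same argument applies to $h^{-1}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Sigma$ and $\Sigma'$ be linear control systems on $\R^n$ whose control ranges are polytopes in general position. Assume that $n\geq4$, or that $n=3$ and both have one input. Assume also that $A$ has an eigenvalue off the imaginary axis, or that $\Sigma$ has no equilibrium.

Then $W\neq\emptyset$, and every bijection $h$ of $\R^n$ that maps the positive orbit of each point $x$ onto the positive orbit of $h(x)$ coincides with an affine equivalence on each component of $W$. In particular, $\Sigma$ and $\Sigma'$ are isomorphic if and only if they are affinely equivalent.

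Here $W=\R^n\setminus\overline\CC$ if $0\in\inner\Omega$ or $\det A\neq0$, and $W=\R^n$ if there is no equilibrium.
\end{theorem}

\begin{proof}
By Proposition \ref{continuity}, $h$ is a topological equivalence from each component $G$ of $W$ onto a component $G'$ of $W'$. By Proposition \ref{wandering}, $W$ is nonempty and has the stated form, $G$ is ample, and $G\cap E$ and $G'\cap E'$ lie in lines. Theorem \ref{local}(b) completes the proof.
\end{proof}

For one input the invariants are explicit.

\begin{corollary}\label{oneinput}
Let $n\geq3$. Let $\dot x=Ax+ub$, $u\in\Omega$, and $\dot x=A'x+ub'$, $u\in\Omega'$, satisfy the rank condition, where $\Omega$ and $\Omega'$ are compact intervals of positive length. The following are equivalent:
\begin{itemize}
\item[(a)] the systems are topologically equivalent on $\R^n$;
\item[(b)] they are affinely equivalent;
\item[(c)] $A$ and $cA'$ have the same characteristic polynomial for some $c>0$ and, if $\det A=0$, then $\Omega'=r\Omega$ for some $r\neq0$.
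\end{itemize}
If the first system is not neutral, these conditions are also equivalent to the existence of an isomorphism.
\end{corollary}

\begin{proof}
By Corollary \ref{global} and Theorem \ref{main}, it suffices to compare (b) and (c). The map $x\mapsto Px+q$ is an affine equivalence if and only if, for some $c>0$ and $\kappa\neq0$,
$$PA=cA'P,\hspace{.7cm}Pb=\kappa b',\hspace{.7cm}\kappa\,\Omega\, b'=c\,(A'q+\Omega'b').$$
Since $b$ and $b'$ are cyclic, the first two equations have an invertible solution, for any given $\kappa$, exactly when $A$ and $cA'$ have the same characteristic polynomial. If $A'$ is invertible, we solve the third by choosing $\kappa$ to match the lengths and $q$ to match the midpoints. If $A'$ is singular, then $b'\notin\im A'$, so the third equation says that $A'q=0$ and $\kappa\Omega=c\,\Omega'$.
\end{proof}

\begin{remark}
We close by comparing with the plane and by discussing the hypotheses.

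1. Theorem \ref{main} and Corollary \ref{oneinput} fail for $n=2$. Consider $\dot x=y$, $\dot y=u\in[u^-,u^+]$ with $0<u^-<u^+$, which is case (c) of \cite[Theorem 3.1]{ADR}. The parabolas used there are the level sets of $\xi_\pm=x-y^2/(2u^\pm)$, and $\dot\xi_\pm=y(1-u/u^\pm)$. The map equal to $(\xi_-,\xi_+)$ for $y\geq0$ and to $(\xi_+,\xi_-)$ for $y\leq0$ is a homeomorphism of $\R^2$. Along trajectories its first component is nonincreasing and its second is nondecreasing, and each of its coordinate lines is a trajectory. In these coordinates every positive orbit is a quadrant. So all these systems are isomorphic and topologically equivalent, although $u^+/u^-$ is an affine invariant. This is the two-dimensional exception in the theorem of Alexandrov and Zeeman.

2. If $0\in\inner\Omega$, every permutation of $\inner\CC$, extended by the identity, is an isomorphism. If moreover the system is neutral, it is controllable, and all controllable systems on $\R^n$ are isomorphic. So for $0\in\inner\Omega$ the spectral hypothesis of Theorem \ref{main} is necessary.

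3. With several inputs, general position cannot simply be replaced by the Kalman condition. For $\dot x=u$ with $u_i\geq0$ and $1\leq\sum u_i\leq2$, the relation $\preceq$ is the product order of $\R^n$, which has many nonaffine automorphisms.

4. Two cases in general position are not decided by Theorem \ref{main}: dimension three with more than one input, and neutral systems whose equilibria all come from one vertex of $U$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, {\it Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{Ale} A. D. Alexandrov, A contribution to chronogeometry, {\it Canad. J. Math.} 19 (1967), 1119--1128.
\bibitem{ADM} V. Ayala, A. Da Silva and E. Mamani, Control sets of linear control systems on $\R^2$. The complex case, arXiv:2205.01808.
\bibitem{ADR} V. Ayala, A. Da Silva and A. F. P. Rojas, Control sets of linear control systems on $\R^2$. The real case, arXiv:2402.18269.
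\bibitem{BP} L. Baratchart and J.-B. Pomet, On local linearization of control systems, {\it J. Dyn. Control Syst.} 15 (2009), 471--536.
\bibitem{CK} F. Colonius and W. Kliemann, {\it The Dynamics of Control}, Birkh\"auser, 2000.
\bibitem{CSV} F. Colonius, A. J. Santana and E. C. Viscovini, Chain controllability of linear control systems, arXiv:2312.14595.
\bibitem{Dav} A. A. Davydov, Structural stability of control systems on orientable surfaces, {\it Math. USSR-Sb.} 72 (1992), 1--28.
\bibitem{DJ} J.-P. Dufour and P. Jean, Rigidity of webs and families of hypersurfaces, in {\it Singularities and Dynamical Systems}, North-Holland, 1985, 271--283.
\bibitem{DK} J.-P. Dufour and Y. Kurokawa, Topological rigidity for certain families of differentiable plane curves, arXiv:math/9906105.
\bibitem{HKM} S. W. Hawking, A. R. King and P. J. McCarthy, A new topology for curved space-time which incorporates the causal, differential, and conformal structures, {\it J. Math. Phys.} 17 (1976), 174--181.
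\bibitem{LM} E. B. Lee and L. Markus, {\it Foundations of Optimal Control Theory}, Wiley, 1967.
\bibitem{MW} J. K. Moser and S. M. Webster, Normal forms for real surfaces in $\mathbb{C}^2$ near complex tangents and hyperbolic surface transformations, {\it Acta Math.} 150 (1983), 255--296.
\bibitem{Wil} J. C. Willems, Topological classification and structural stability of linear systems, {\it J. Differential Equations} 35 (1980), 306--318.
\bibitem{Zee} E. C. Zeeman, Causality implies the Lorentz group, {\it J. Math. Phys.} 5 (1964), 490--493.
\end{thebibliography}

\end{document}
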